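# A Second Look Isn't Free: The Cost of Incentivizing Self-correction in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-correction setting of Shah and Zhou (2016), a worker answers binary questions and may then revise the answers that disagree with a reference. They showed that both stages can be made truthful once any slack $\xi>0$ is allowed. We determine what this costs when rechecking an answer takes effort.

Suppose that there are $N$ independent, identically distributed questions, $G$ of them gold standard. Each recheck costs a risk-neutral worker $\kappa$, and no payment may exceed $K\ge2$ times the expected payment. For a fixed copying threshold above $1/2$ and a fixed, known, nondegenerate worker profile, the least expected payment of a truthful mechanism that gets most disagreements rechecked is

$$
\Theta\left(\kappa N\left(1+\frac{1}{\xi\,\min\{G,\ \sqrt N,\ \sqrt{G\log K}\}}\right)\right).
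$$

The lower bound needs no axiom on the form of the payment. The formula holds both for the original belief model and for Bayesian workers. For fixed $K$, order $1/\xi^2$ gold questions are necessary and sufficient to pay within a constant factor of the worker's effort cost. Sums and products of nonnegative per-question scores overpay by a factor $\Omega(1/\xi)$ for fixed $K$, however many gold questions they use.

## 1. Introduction

Many crowdsourced labels are wrong because of slips that the worker would notice on a second look. Shah and Zhou (2016) proposed showing the worker where she disagrees with a reference and letting her reconsider. The payment must then elicit an honest first answer, and must make her copy the reference only when her confidence in it exceeds a threshold $T>1/2$.

They proved that these requirements are incompatible. They also proved that the obstruction disappears if first-stage honesty is required only at confidence above $\frac12+\xi$, for any $\xi>0$. Their mechanisms add or multiply per-question scores. They leave effort out of the model, and propose to account for it by scaling the payment.

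This paper asks how large that scaling must be. For fixed $T$ and a fixed worker profile, we prove that the best possible ratio of payment to effort cost is of order $1+1/(\xi\Lambda)$, where

$$
\Lambda:=\min\{G,\ \sqrt N,\ \sqrt{G\log K}\}.
$$

Every positive slack is therefore feasible, but only a slack of order at least $1/\Lambda$ is available at a bounded markup. The optimum is attained, up to constants, by a logistic function of randomly rounded scores. For fixed $K$ and $G\le 1/\xi^2$, it is cheaper than every sum or product of nonnegative scores by a factor $\Omega(\sqrt G)$.

**Related literature.** The closest work is Shah and Zhou (2016). Their impossibility proof observes that the value of the second stage cannot be constant in the worker's belief. Our Lemma 1 quantifies this observation, and in their belief model it uses the same extremal beliefs as their Lemma 1. To our knowledge, the cost of effort in their setting has not been determined before.

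That linking tasks can reduce the cost of incentives is well known (Abreu et al., 1991; Laux, 2001). Hartline et al. (2023) and Saig et al. (2026) use truncated sums to obtain constant-factor approximations for multi-task effort under a budget. Liu et al. (2025) study effort incentives from tests on gold questions. Our problem adds two features. Truthfulness must hold in two stages for all beliefs, and the worker sees feedback before choosing her effort. The idea that feedback undermines nonlinear contracts goes back to Holmström and Milgrom (1987) and Abreu et al. (1991).

We borrow three tools. Converting scores into lottery tickets follows Roth and Malouf (1979) and Hossain and Okui (2013). The term $\sqrt{G\log K}$ comes from the argument behind the level-1 inequality (see O'Donnell, 2014). The optimality of thresholds under bounded payments is a Neyman–Pearson argument familiar in contract theory (Innes, 1990; Saig et al., 2023).

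**Organization.** Section 2 sets up the problem. Section 3 gives the lower bounds, Section 4 the matching mechanisms, and Section 5 concludes. The appendices discuss the assumptions and contain the proofs.

## 2. Problem formulation

### 2.1. The two stages

There are $N$ questions, each with options A and B. A uniformly random set of $G$ of them, hidden from the worker, forms the gold standard. The worker first answers all the questions. She then sees which answers mismatch the reference, and for each of these she retains her answer or copies the reference.

Each gold question receives an evaluation in

$$
\Omega=\{+\mathfrak M,-\mathfrak M,+\mathfrak R,-\mathfrak R,+\mathfrak C,-\mathfrak C\}.
$$

The letter says whether the answer matched, was retained or was copied. The sign says whether the final answer is correct. A *mechanism* is any function $f:\Omega^G\to[0,\infty)$.

Fix $T\in(\frac12,1)$ and $\xi\in(0,\frac12)$, and write

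$$
\bar T=1-T,\qquad H=\tfrac12+\xi,\qquad L=\tfrac12-\xi .
$$

### 2.2. The worker's beliefs

Beliefs are independent across questions. We consider two models for a single question.

- **Original model** (Shah and Zhou, 2016). The worker assigns probabilities $p_A,p_B$ to the correct answer and $q_A,q_B$ to the reference. A match leaves her belief unchanged. If she answers A and the reference is B, her belief in A becomes some $p'_{A|B}\in[0,p_A]$. Symmetrically, $p'_{B|A}\in[0,p_B]$.
- **Bayesian model.** The worker has a joint distribution over the correct answer, the reference, and a finite-valued private signal that she sees after a mismatch. The correct answer and the reference are nonnegatively correlated. She updates by Bayes' rule.

### 2.3. Incentive compatibility

A strategy is *truthful* if it obeys two rules. In the first stage, it selects an option whenever the belief in that option exceeds $H$. In the second stage, it retains when the belief in the first answer is above $\bar T$, and copies when that belief is below $\bar T$.

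A mechanism is *incentive compatible* in a model if, for all beliefs in that model, every strategy maximizing the expected payment is truthful with probability one.

### 2.4. The cost of a second look

We measure cost on a worker who has completed the first stage. Her *profile* $(m,a,Z)$ describes each question independently:

- A mismatch occurs with probability $m$.
- A matched answer is correct with probability $a$.
- A mismatched answer is correct with probability $b=\mathbb EZ$. At cost $\kappa>0$ she can *recheck* it, which reveals a posterior probability $Z\in[0,1]$ that it is correct.

We assume throughout that the profile is *nondegenerate*. This means that

$$
0<m<1,\qquad b<a<1,\qquad (1-m)a+mb>\tfrac12,
$$

and that $Z$ has finite support containing points strictly on both sides of $\bar T$. In particular, $a>\frac12$. Define

$$
w=\mathbb E(Z-\bar T)_+-(b-\bar T)_+>0,\qquad \beta=(1-m)a+\tfrac m2 .
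$$

For example, let the worker and the reference be independently correct with probability $p\in(\frac12,1)$, and let a recheck reveal the truth. Then $m=2p(1-p)$, $a=p^2/(1-m)$, and $Z$ is a fair bit.

After seeing her mismatches, the worker rechecks them one at a time, in any adaptive order, and stops when she wishes. She then submits her second-stage answers. She maximizes expected payment minus the cost of rechecks.

Fix $\varepsilon\in(0,1)$, and let $K\in[2,\infty]$. An incentive-compatible mechanism is *effective, with expected payment $W$,* if some optimal policy of the worker

1. makes at least $(1-\varepsilon)mN$ rechecks in expectation, and
2. earns expected payment $W$, where $\max f\le KW$.

The choice $K=\infty$ means that there is no cap. Let $W^*$ be the infimum of $W$ over effective mechanisms.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $T$, $\varepsilon$ and the profile. They are uniform in $N,G,K,\xi,\kappa$. Logarithms are natural.

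## 3. What every mechanism must pay

Rechecks would be cheap if first-stage honesty were not required. Take one gold question and set $\gamma=2\kappa N/w$. Pay a base amount $\gamma$, plus $T\gamma$ for $+\mathfrak R$ and $\bar T\gamma$ for $+\mathfrak C$. Each recheck then earns $2\kappa$ in expectation, and the payment is of order $\kappa N$. The following theorem shows what honesty adds to this cost.

**Theorem 1 (Lower bound).** *In either belief model, for all $N\ge G\ge1$, $K\in[2,\infty]$ and $\xi\in(0,\frac12)$, every effective mechanism satisfies*

$$
W\ \gtrsim\ \kappa N\left(1+\frac1{\xi\Lambda}\right).
$$

The proof first shows that the stake on a revision is at most of order $\xi$ times the stake on a first answer. It then bounds the total first-answer stake in three ways. Nonnegativity of payments gives $G$, and the cap gives $\sqrt{G\log K}$.

The term $\sqrt N$ comes from feedback. Mismatches and rechecks tell the worker how well she is doing. If the payment is too steep, she usually learns that a large reward is out of reach, and she stops rechecking.

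The additive and multiplicative forms used by Shah and Zhou obey stronger lower bounds.

**Proposition 1 (Sums and products).** *Let $f$ be effective in either model, and let $f_1,\dots,f_G:\Omega\to[0,\infty)$.*

- *If $f(\mathbf y)=\sum_jf_j(y_j)$, then $W\gtrsim\kappa N/\xi$.*
- *If $f(\mathbf y)=\prod_jf_j(y_j)$, then $W\gtrsim\kappa N/(\xi\log K)$.*

Neither bound decreases with the number of gold questions.

## 4. Mechanisms that meet the bound

### 4.1. The logistic mechanism

Our mechanism behaves like a product at low scores and saturates at high scores.

> **Algorithm 1: Logistic mechanism**
>
> 1. Set
> $$\theta=\frac{\min\{\Lambda,1/\xi\}}G,\qquad \nu=\frac{e^{-\theta^2G/4}}6,\qquad P=\frac{e^{4+1/(2\sqrt\varepsilon)}\,\kappa N}{w\,\xi\,\theta G\,\nu},\qquad g(s)=\frac{\nu(1+\theta)^s}{(1+\theta\beta)^{G-1}}.$$
> 2. Score the evaluations by
> $$\begin{aligned}h(+\mathfrak M)&=1,& h(+\mathfrak R)&=\tfrac12+\xi T,& h(+\mathfrak C)&=\tfrac12+\xi\bar T,\\ h(-\mathfrak M)&=0,& h(-\mathfrak R)&=\tfrac12-\xi\bar T,& h(-\mathfrak C)&=\tfrac12-\xi T.\end{aligned}$$
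> 3. Let gold question $j$ yield a ticket with probability $h(y_j)$, independently. Let $S$ be the number of tickets.
> 4. Pay
> $$f(\mathbf y)=\frac P{K-1}+P\,\mathbb E\left[\frac{g(S)}{1+g(S)}\right].$$

The expectation is over the tickets, so the payment is deterministic. It can be computed by convolution in $O(G^2)$ arithmetic operations. The first term is zero when $K=\infty$.

**Theorem 2 (Matching mechanism).** *For all $N\ge G\ge1$, $K\in[2,\infty]$ and $\xi\in(0,\frac12)$, Algorithm 1 is incentive compatible in both models. Every optimal policy meets both conditions for effectiveness, with $W\lesssim\kappa N(1+1/(\xi\Lambda))$. Hence, in both models,*

$$
W^*\asymp\kappa N\left(1+\frac1{\xi\min\{G,\sqrt N,\sqrt{G\log K}\}}\right).
$$

A bounded markup is thus possible exactly when

$$
G\gtrsim \frac1\xi,\qquad N\gtrsim\frac1{\xi^2},\qquad G\log K\gtrsim\frac1{\xi^2}.
$$

Allowing large jackpots can reduce the gold requirement from $1/\xi^2$ to $1/\xi$. It cannot reduce the order of the total number of questions required.

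### 4.2. The leading constant

For long tasks and small slack, we can also identify the constant in the original model. Fix $G$ and a finite $K$, and let $S\sim\mathrm{Bin}(G,\beta)$. Let $\varphi^*$ equal $0$ below a threshold $k^*$ and $K$ above it. Choose $k^*$ and $\varphi^*(k^*)\in[0,K]$ so that $\mathbb E\varphi^*(S)=1$. Put

$$
\Lambda^*=\frac{\mathbb E[\varphi^*(S)(S-\beta G)]}{\beta(1-\beta)}>0,\qquad c^*=\frac{\bar T\,(T-\frac12)}{w\,\Lambda^*}.
$$

**Theorem 3 (Leading constant).** *In the original model, fix $G$ and $K<\infty$. Along any sequence with $\xi\to0$ and $N\to\infty$,*

$$
(1-\varepsilon)\,c^*\le\liminf\frac{\xi W^*}{\kappa N}\le\limsup\frac{\xi W^*}{\kappa N}\le c^* .
$$

The upper bound is approached by small perturbations of a threshold rule on tickets.

## 5. Discussion

For a fixed profile and threshold, the cost of self-correction is now determined up to constants in the slack, the task length, the number of gold questions and the payment cap. Its order is unchanged when the original beliefs, which need not obey Bayes' rule, are replaced by Bayesian ones.

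We have not determined the leading constant in the Bayesian model. Also, Algorithm 1 uses the profile to position its logistic curve. It remains truthful if the profile is wrong, but it may then fail to induce rechecks. The cost of serving a range of profiles with one mechanism remains open.

## A. Remarks on the modeling assumptions

- **Only rechecks are costly.** Incentive compatibility concerns payments, as in the original paper. The cost analysis starts after the first stage, and we do not model the effort of producing first answers.
- **Tie-breaking.** The lower bounds allow the worker to choose among optimal policies in the requester's favor. The constructions work for every optimal policy.
- **No-free-lunch.** We do not impose this axiom, and Algorithm 1 does not satisfy it. Theorem 3 of Shah and Zhou shows that, in their model, it cannot be met below a positive slack depending on $T$. Our lower bounds apply with or without it.

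## B. Proofs

We first set up notation and three lemmas, and then prove the results in the order stated.

### B.1. Consequences of incentive compatibility

Let $\omega^{\mathfrak M}_x$ be the law of the evaluation of a match that is correct with probability $x$. Let $\omega_z$ be the law for a mismatch whose first answer is correct with probability $z$, when the worker retains exactly if $z\ge\bar T$.

Consider a law of the form

$$
\pi=(1-m')\,\omega^{\mathfrak M}_{a'}+m'\,\mathbb E\,\omega_{Z'},
$$

where $m'<1$ and $Z'$ has finite support. Call it *admissible* if $a'>H$. In the Bayesian model, require in addition that $\mathbb EZ'<a'$ and $(1-m')a'+m'\mathbb EZ'>H$.

For independent $Y_1,\dots,Y_G\sim\pi$, define

$$
\Psi(\pi)=\mathbb Ef(\mathbf Y),\qquad h_\pi(y)=\sum_{j=1}^G\mathbb Ef(Y_1,\dots,Y_{j-1},y,Y_{j+1},\dots,Y_G).
$$

The derivative of the polynomial $\Psi$ at $\pi$ in direction $\sigma$ is $\sum_y\sigma(y)h_\pi(y)$. Write $M_\pm,R_\pm,C_\pm$ for the six values of $h_\pi$, and put

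$$
u=M_+-C_+,\qquad v=C_--M_- .
$$

**Lemma 1.** *Let $\xi<T-\frac12$, let $f$ be incentive compatible in either model, and let $\pi$ be admissible in that model. There is $\gamma\ge0$ such that*

$$
R_+-C_-=T\gamma,\qquad C_+-R_-=\bar T\gamma, \tag{1}
$$

$$
Lv+(L-\bar T)\gamma\le Hu, \tag{2}
$$

$$
L\bar Tv\ge(L-TH)u. \tag{3}
$$

*Consequently $u\ge0$ and*

$$
\gamma\le\frac{2\xi\,u}{\bar T(L-\bar T)}. \tag{4}
$$

*In the original model, we also have*

$$
C_+\le HM_++LM_-,\qquad TC_++\bar TC_-\ge LM_++HM_- . \tag{5}
$$

**Proof of Lemma 1.** *Reduction to one question.* Let $F$ be the payment as a function of all $N$ evaluations, averaged over the gold set. Let $h_i(y)$ be its expectation when question $i$ has evaluation $y$ and the others are independent with law $\pi$. Then

$$
\sum_{i=1}^Nh_i=h_\pi+(N-G)\Psi(\pi).
$$

The claimed relations are preserved by sums, mixtures, limits and the addition of constants. It therefore suffices to prove them for $h_i$.

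Give each other question a belief with $p_A>H$ and no second-stage tie, so that truthful play on it is unique. In the Bayesian model, such a belief produces $\pi$: the reference is B with probability $m'$, the signal is then $Z'$, and a match is correct with probability $a'$. In the original model, $\pi$ is a mixture of laws so produced. Take $p_A=a'$, $q_A=1$ for $\omega^{\mathfrak M}_{a'}$, and take $p_A=1$, $q_A=0$, $p'_{A|B}=z$ for $\omega_z$. In both models, a tie $z=\bar T$ is obtained as a limit from above.

Now give question $i$ any belief with $p_A>H$ and no tie. Truthful play is optimal, so no deviation on question $i$ alone increases the expectation of $h_i$. By continuity, the same comparisons hold for limits of these beliefs. For the rest of the proof, $M_\pm,R_\pm,C_\pm$ denote the values of $h_i$.

*The second stage.* At belief $z$, the gain from retaining over copying is

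$$
z(R_+-C_-)-(1-z)(C_+-R_-).
$$

It is nonnegative above $\bar T$ and nonpositive below. This gives (1).

*The first stage.* Let $p_A\downarrow H$, let the reference surely be A, and let the worker learn nothing from it. This belief is allowed in both models. Comparing A with answering B and retaining gives

$$
HM_++LM_-\ge LR_++HR_- .
$$

Since $LT-H\bar T=L-\bar T$, this is (2).

In the Bayesian model, put $x=L\bar T/T$. Give the (truth, reference) pairs $(A,A),(A,B),(B,B)$ probabilities $H-x,\ x,\ L$. This is a limit of allowed beliefs under which truthful play answers A and copies. Comparing with answering B and copying gives

$$
(H-x-L)u+xv\ge0 .
$$

Multiplying by $T$ gives (3).

In the original model, again let $p_A\downarrow H$. Taking $q_A=1$ and $p'_{B|A}=0$ gives the first inequality in (5). Taking $q_A=0$ and $p'_{A|B}\uparrow\bar T$ gives the second. With $d=C_+-M_-$, they read

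$$
Ld\le Hu,\qquad (T-L)d+\bar Tv\ge Lu .
$$

Eliminating $d$ gives (3).

Finally, (2) and (3) give

$$
\bar T(L-\bar T)\gamma\le(\bar TH-L+TH)u=2\xi u .
$$

As $L>\bar T$, this proves $u\ge0$ and (4). ∎

For any six values satisfying (1), the expectation under $\omega_z$ is

$$
V(z)=(1-z)C_++zC_-+\gamma(z-\bar T)_+,\qquad\text{so}\qquad \mathbb EV(Z)-V(b)=w\gamma . \tag{6}
$$

The *type* of a question is "match" if it matched, and its value of $Z$ otherwise. The type is defined whether or not the worker rechecks the question.

**Lemma 2.** *Let $f$ be incentive compatible and let $a>H$. Conditionally on the types of all questions, retaining exactly when $Z\ge\bar T$ maximizes the expected payment.*

**Proof of Lemma 2.** A list of types without ties occurs with positive probability under truthful play for suitable beliefs in either model. For a match, take $p_A=a$ and a reference that is surely A. For type $z$, take a belief under which A is surely correct after a match, mismatches are rare, and A has probability $z$ after a mismatch. Truthful play must be optimal conditionally on this history. Ties follow by continuity. ∎

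For a score $h:\Omega\to[0,1]$ and a strictly increasing $\varphi:\{0,\dots,G\}\to[0,\infty)$, the *ticket mechanism* pays $\mathbb E\varphi(S)$. Here $S$ is generated as in step 3 of Algorithm 1. Put $\psi(s)=\varphi(s+1)-\varphi(s)$.

For $\mathbf x\in[0,1]^N$, let $D_i(\mathbf x)=\mathbb E\psi(S_i)$. The variable $S_i$ counts the tickets from a uniform $(G-1)$-subset of $[N]\setminus\{i\}$, when question $j$ yields a ticket with probability $x_j$.

**Lemma 3.** *Suppose that $h$ is incentive compatible for $N=G=1$ in one of the models, and satisfies (1) with parameter $\gamma$. Then the ticket mechanism is incentive compatible in that model.*

*Moreover, suppose that stopping would give the worker expected scores $\mathbf x$. Rechecking an unchecked mismatch $i$ before stopping increases her expected payment by*

$$
\frac GN\,w\gamma\,D_i(\mathbf x). \tag{7}
$$

**Proof of Lemma 3.** The questions are independent given the worker's information. Her expected payment is therefore a multi-affine function of the expected scores, with $i$th partial derivative $(G/N)D_i>0$.

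In the second stage she must thus maximize each expected score separately. Under this behavior the questions are also independent as seen from the first stage, so the same conclusion holds there. This proves incentive compatibility.

By (6), a recheck increases $x_i$ by $w\gamma$ on average. It leaves $D_i$ unchanged, which gives (7). ∎

### B.2. Proof of Theorem 1: Three limits on the stakes

Fix an effective mechanism and a policy witnessing its effectiveness. Let $n\ge(1-\varepsilon)mN$ be the expected number of rechecks. Never rechecking has nonnegative utility, so

$$
W\ge\kappa n\ge(1-\varepsilon)\kappa mN. \tag{8}
$$

Since $\Lambda\ge\sqrt{\log2}$, this proves the theorem when $\xi$ exceeds any fixed constant. We may therefore assume $\xi\le\xi_0$, where $\xi_0$ is sufficiently small in terms of $T$ and the profile. In particular, we take $2\xi_0<T-\frac12$ and $2\xi_0<(1-m)a+mb-\frac12$.

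For $t\in[0,1]$, define the admissible law

$$
\pi_t=(1-m)\omega^{\mathfrak M}_a+m\big((1-t)\omega_b+t\,\mathbb E\omega_Z\big),
$$

and write $\Psi_t=\Psi(\pi_t)$. Thus $\Psi_0$ is the expected payment for rechecking nothing, and $\Psi_1$ for rechecking every mismatch. By (4) and (6),

$$
0\le\Psi_t'=mw\gamma\lesssim\xi u, \tag{9}
$$

where $\gamma$ and $u$ are evaluated at $\pi_t$.

Lemma 2 gives $W\le\Psi_1$. Optimality gives $W-\kappa n\ge\max\{\Psi_0,\ \Psi_1-\kappa mN\}$. Together with (8), these yield

$$
(1-\varepsilon)\kappa mN\le\Psi_1-\Psi_0,\qquad \Psi_0\le W\le\Psi_1\le\frac W{1-\varepsilon}. \tag{10}
$$

**The term $G$.** Define

$$
\chi(y)=\frac{\mathbf 1\{y=+\mathfrak M\}}{(1-m)a}-\frac{\mathbf 1\{y\in\{+\mathfrak C,-\mathfrak R\}\}}{m(1-b)},\qquad X=\sum_{j=1}^G\chi(Y_j).
$$

Under every $\pi_t$, the function $\chi$ has mean zero. Since $R_-\le C_+$, we have

$$
u\le\mathbb E_{\pi_t}[h_{\pi_t}\chi]=\mathbb E_t[fX], \tag{11}
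$$

where $\mathbb E_t$ is expectation under $\pi_t^{\otimes G}$. As $f\ge0$, the right side is at most $\|\chi\|_\infty G\Psi_t$. Integrating (9) and using (10) gives $\kappa N\lesssim\xi GW$.

**The term $\sqrt{G\log K}$.** Let $K<\infty$ and $\mu=\max f$. If $\Psi_t=0$, then $\mathbb E_t[fX]=0$. Otherwise, apply Jensen's inequality under the density $f/\Psi_t$, followed by Hoeffding's lemma. For every $s>0$,

$$
\exp\left(\frac{s\,\mathbb E_t[fX]}{\Psi_t}\right)\le\frac{\mathbb E_t[fe^{sX}]}{\Psi_t}\le\frac\mu{\Psi_t}\exp\left(\frac{s^2G\|\chi\|_\infty^2}2\right).
$$

Optimizing over $s$ gives

$$
\mathbb E_t[fX]\lesssim\Psi_t\sqrt{G\log(e\mu/\Psi_t)}\le\Psi_1\sqrt{G\log(eK)} .
$$

The last step uses that $x\sqrt{\log(e\mu/x)}$ increases on $(0,\mu]$, and that $\mu\le KW\le K\Psi_1$. Now (9)–(11) give $\kappa N\lesssim\xi\sqrt{G\log K}\,W$.

**The term $\sqrt N$.** We show that rechecking stays valuable when the distribution of types is perturbed by order $1/\sqrt N$. We then choose a perturbation along which the expected payment falls at a rate at least of order $1/\xi$ times this value.

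*Step 1: Rechecking is valuable on typical histories.* Put $r=(1+\varepsilon)/2$. Let $J$ contain each question independently with probability $r$. Let $\mathcal H$ consist of $J$ and the types of all questions outside $J$.

Suppose that the worker has rechecked every mismatch outside $J$. Let $\Gamma(\mathcal H)$ be the conditional expected gain in payment from rechecking every mismatch in $J$ rather than none. In both cases she answers truthfully given what she knows. By Lemma 2, $\Gamma\ge0$.

Consider the policy that draws $J$, rechecks outside $J$, and rechecks inside $J$ exactly when $\Gamma\ge\kappa m|J|$. Its utility is

$$
\Psi_1-\kappa mN+\mathbb E(\kappa m|J|-\Gamma)_+ .
$$

This cannot exceed $W-\kappa n\le\Psi_1-(1-\varepsilon)\kappa mN$. Hence $\mathbb E(\kappa m|J|-\Gamma)_+\le\varepsilon\kappa mN$. The statistic $\widehat\Gamma=\min\{\Gamma,\kappa m|J|\}$ therefore satisfies

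$$
0\le\widehat\Gamma\le\kappa mN,\qquad \mathbb E\widehat\Gamma\ge(r-\varepsilon)\kappa mN=\tfrac{1-\varepsilon}2\,\kappa mN. \tag{12}
$$

*Step 2: Perturb the history.* Let $\rho$ be the law of a type. Choose distinct points $z_1,z_2$ in the support of $Z$, and a real number $\alpha$ with

$$
\alpha z_1+(1-\alpha)z_2=1-a .
$$

We do not need $\alpha\in[0,1]$. Set

$$
\rho_s=\rho+s\big(\alpha\delta_{z_1}+(1-\alpha)\delta_{z_2}-\delta_{\mathrm{match}}\big).
$$

Let $\omega(\rho_s)$ be the law of the evaluation under truthful play with a known type drawn from $\rho_s$. Put

$$
\pi_{s,t}=(1-r)\,\omega(\rho_s)+r\,\pi_t .
$$

For $s\ge0$ below a positive constant, $\rho_s$ is a probability law and $\pi_{s,t}$ is admissible for all $t\in[0,1]$.

Let $\mathbb E^{(s)}$ denote expectation over $\mathcal H$ when the types outside $J$ have law $\rho_s$. The function $\Gamma$ is unchanged, and its definition gives

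$$
\mathbb E^{(s)}\Gamma=\Psi(\pi_{s,1})-\Psi(\pi_{s,0}).
$$

The chi-square divergence of $\rho_s$ from $\rho$ is $\lesssim s^2$, and hence so is the Kullback–Leibler divergence. By additivity and Pinsker's inequality, the two laws of $\mathcal H$ are at total variation distance $\lesssim s\sqrt N$.

Choose $s_1=c/\sqrt N$, with the constant $c>0$ small enough that admissibility holds and this distance is at most $(1-\varepsilon)/4$ for all $s\le s_1$. By (12),

$$
\Psi(\pi_{s,1})-\Psi(\pi_{s,0})\ge\mathbb E^{(s)}\widehat\Gamma\ge\tfrac{1-\varepsilon}4\,\kappa mN\qquad(0\le s\le s_1). \tag{13}
$$

*Step 3: The payment falls along the perturbation.* Apply Lemma 1 at $\pi_{s,t}$. By (6) and the choice of $\alpha$,

$$
\begin{aligned}
\frac{\partial_s\Psi(\pi_{s,t})}{1-r}
&=\alpha V(z_1)+(1-\alpha)V(z_2)-aM_+-(1-a)M_-\\
&\le-au+(1-a)v+(|\alpha|+|1-\alpha|)\gamma .
\end{aligned}
$$

By (2) and (4), $v\le(H/L)u$ and $\gamma\lesssim\xi u$. The last line is thus at most $-(2a-1-O(\xi))u$. For small enough $\xi_0$, this is at most $-(a-\frac12)u$. It follows that

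$$
\partial_t\Psi(\pi_{s,t})=rmw\gamma\lesssim\xi u\lesssim-\xi\,\partial_s\Psi(\pi_{s,t}).
$$

Integrate over $[0,s_1]\times[0,1]$ and use (13):

$$
s_1\kappa N\lesssim\xi\int_0^1\big(\Psi(\pi_{0,t})-\Psi(\pi_{s_1,t})\big)\,dt\le\xi\Psi_1\lesssim\xi W .
$$

Here we used $\Psi\ge0$ and $\pi_{0,t}=\pi_{1-r+rt}$. Thus $\kappa N\lesssim\xi\sqrt N\,W$.

The three bounds and (8) prove the theorem. ∎

### B.3. Proof of Proposition 1: Sums and products fall short

By (8), we may assume $\xi\le\xi_0$. We improve the bound on $\mathbb E_t[fX]$ and then apply (9)–(11).

For a sum, the cross terms vanish because $\chi$ has mean zero. Hence

$$
\mathbb E_t[fX]=\sum_j\mathbb E_{\pi_t}[f_j\chi]\le\|\chi\|_\infty\Psi_t,
$$

which gives $\kappa N\lesssim\xi W$.

For a product, we may assume $K<\infty$ and $\Psi_t>0$. Put $r_j=\max f_j/\mathbb E_{\pi_t}f_j$. Since $\mathbb E[f_j\chi]=\mathbb E[(f_j-\max f_j)\chi]$, bounding each side gives

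$$
\frac{\mathbb E_{\pi_t}[f_j\chi]}{\mathbb E_{\pi_t}f_j}\le\|\chi\|_\infty\min\{1,r_j-1\}\lesssim\log r_j .
$$

As $\prod_jr_j=\mu/\Psi_t$, summing over $j$ gives

$$
\mathbb E_t[fX]\lesssim\Psi_t\log(e\mu/\Psi_t)\le\Psi_1\log(eK).
$$

Thus $\kappa N\lesssim\xi W\log K$. ∎

### B.4. Proof of Theorem 2: The logistic mechanism meets the bound

Let $\varphi=g/(1+g)$, and define $\psi$ and $D_i$ from $\varphi$ as in Section B.1. Algorithm 1 is $P$ times the resulting ticket mechanism, plus a constant. The choice of $\theta$ ensures

$$
\theta\le1,\qquad\theta G\le\sqrt N,\qquad\xi\theta G\le1,\qquad\theta^2G\le\log K. \tag{14}
$$

**Incentive compatibility.** By Lemma 3, it suffices to treat one question. The score satisfies (1) with $\gamma=2\xi>0$, which settles the second stage. Every mismatch score lies within $\xi T$ of $\frac12$. Suppose that $p_A>H$; the other case is symmetric.

In the original model, the advantage of A over B is at least

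$$
q_A(p_A-H)+q_B(L-p_B)>0 .
$$

In the Bayesian model, write the score as

$$
\tfrac12\mathbf 1\{\text{first answer correct}\}+\tfrac12\mathbf 1\{\text{reference correct}\}+\text{remainder}.
$$

The remainder vanishes on a match and has absolute value at most $\xi T$ otherwise. The mismatch probabilities for answers A and B sum to one. The advantage of A is therefore at least $(p_A-p_B)/2-\xi T>0$.

**The average value of a ticket.** We have

$$
\psi(s)=\frac{\theta g(s)}{(1+g(s))(1+(1+\theta)g(s))}.
$$

Since $\theta\le1$, it follows that

$$
\psi(s)\ge\theta\big(g(s)-3g(s)^2\big),\qquad \frac1{1+\theta}\le\frac{\psi(s+1)}{\psi(s)}\le1+\theta. \tag{15}
$$

Let $S'\sim\mathrm{Bin}(G-1,\beta)$. Then $\mathbb Eg(S')=\nu$, and

$$
\mathbb Eg(S')^2=\nu^2\left(1+\frac{\beta(1-\beta)\theta^2}{(1+\theta\beta)^2}\right)^{G-1}\le\nu^2e^{\theta^2G/4}=\frac\nu6 .
$$

Hence

$$
\mathbb E\psi(S')\ge\theta\nu/2. \tag{16}
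$$

**Stability under feedback.** We claim that for $j\ne i$,

$$
\left|\frac{\partial\log D_i}{\partial x_j}\right|\le\frac{2\theta G}N. \tag{17}
$$

This is trivial for $G=1$. Otherwise, start from the random subset defining $S_i$. Delete $j$ if it is present, and delete a uniformly random element if it is not. What remains is a uniform $(G-2)$-subset of $[N]\setminus\{i,j\}$.

Let $S''$ be its number of tickets. Then $S_i\in\{S'',S''+1\}$, so (15) gives $\mathbb E\psi(S'')\le2D_i$. Using (15) again,

$$
\left|\frac{\partial D_i}{\partial x_j}\right|=\frac{G-1}{N-1}\,\big|\mathbb E[\psi(S''+1)-\psi(S'')]\big|\le\frac{2\theta G}N D_i .
$$

This proves (17).

Let $d(k)$ be the value of $D_i$ when $k$ of the other coordinates equal $\frac12$ and the rest equal $a$. By (14) and (17),

$$
|\log d(k)-\log d(k')|\le|k-k'|/\sqrt N .
$$

For $U\sim\mathrm{Bin}(N-1,m)$, we have $\mathbb Ed(U)=\mathbb E\psi(S')$. Put $\tau=1/(2\sqrt\varepsilon)$, and call $k$ *typical* if $|k-\mathbb EU|\le\tau\sqrt N$. For typical $k$, (16) and Hoeffding's lemma give

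$$
\frac{\theta\nu}2\le d(k)\,e^\tau\,\mathbb Ee^{|U-\mathbb EU|/\sqrt N}\le2e^{\tau+1/8}\,d(k).
$$

**The worker keeps rechecking.** Suppose that there are $k+1$ mismatches, with $k$ typical, and that mismatch $i$ is unchecked. Whatever the worker has learned, each mismatch has expected score within $\xi$ of $\frac12$. By (14) and (17),

$$
D_i(\mathbf x)\ge e^{-2\xi\theta G}d(k)\ge e^{-\tau-4}\,\theta\nu .
$$

By (7), rechecking $i$ before stopping gains at least

$$
P\cdot\frac GN\cdot2\xi w\cdot e^{-\tau-4}\theta\nu=2\kappa .
$$

No optimal policy can stop at such a history. Every optimal policy therefore rechecks all $k+1$ mismatches whenever $k$ is typical.

We have $(k+1)\Pr(\mathrm{Bin}(N,m)=k+1)=mN\Pr(U=k)$. By Chebyshev's inequality, the expected number of rechecks is at least

$$
mN\Pr(U\text{ is typical})\ge mN\left(1-\frac1{4\tau^2}\right)=(1-\varepsilon)mN .
$$

**The cap and the expected payment.** For finite $K$, we have $\max f\le KP/(K-1)\le KW$. By (14), $\nu\ge1/(6K)$, so the base payment is at most $2P/K\le12P\nu$.

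Under any policy, mismatch scores are at most $\frac12+\xi$. Thus $S$ is stochastically dominated by $\mathrm{Bin}(G,\beta+m\xi)$, and

$$
\mathbb E\varphi(S)\le\mathbb Eg(S)\le\nu(1+\theta\beta)e^{\xi\theta G}\le2e\nu .
$$

Consequently

$$
W\le(12+2e)P\nu\lesssim\frac{\kappa N}{\xi\theta G}=\kappa N\max\left\{1,\frac1{\xi\Lambda}\right\}.
$$

Together with Theorem 1, this completes the proof. ∎

### B.5. Proof of Theorem 3: Thresholds give the constant

**Lower bound.** Take any sequence of effective mechanisms with $\xi\to0$. Rescale $f$ and $\kappa$ together so that $W=1$. Then $0\le f\le K$, so every subsequence has a further subsequence on which $f$ converges to some $f^\infty$. It suffices to prove the bound along such a subsequence. We use the superscript $\infty$ for quantities defined from $f^\infty$.

Consider a law $\pi$ of the form in Section B.1 with $a'>\frac12$. It is admissible for all small $\xi$, so we may pass to the limit in Lemma 1. Equation (4) gives $\gamma=0$. Equations (2) and (3) give $u=v$, that is, $C_++C_-=M_++M_-$. Since $T>\frac12$, (5) and (1) then give

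$$
C_+=C_-=R_+=R_-=\frac{M_++M_-}2\qquad\text{for }h^\infty_\pi. \tag{18}
$$

Let $h_0$ assign $1$ to $+\mathfrak M$, $0$ to $-\mathfrak M$, and $\frac12$ to the other evaluations. Put $x=\mathbb E_\pi h_0>\frac12$. Along the segment from $\pi$ to $\omega^{\mathfrak M}_x$, the mean of $h_0$ is constant and (18) holds. The derivative of $\Psi^\infty$ along this segment is therefore zero. Thus

$$
\Psi^\infty(\pi)=Q(\mathbb E_\pi h_0),\qquad\text{where }Q(x)=\Psi^\infty(\omega^{\mathfrak M}_x). \tag{19}
$$

We have $\mathbb E_{\pi_t}h_0=\beta$ for all $t$, so (10) gives $Q(\beta)=1$. Differentiating (19) in $a'$ at $\pi_t$ gives $M_+-M_-=Q'(\beta)$. By (18), $2u\to Q'(\beta)$, and the convergence is uniform in $t$.

Now draw $\mathbf Y$ from $(\omega^{\mathfrak M}_\beta)^{\otimes G}$, and let $S$ count its entries equal to $+\mathfrak M$. Pointwise,

$$
\big(\varphi^*(S)-f^\infty(\mathbf Y)\big)(S-k^*)\ge0 .
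$$

Both $\varphi^*(S)$ and $f^\infty(\mathbf Y)$ have mean one. Hence

$$
Q'(\beta)=\frac{\mathbb E[f^\infty(\mathbf Y)(S-\beta G)]}{\beta(1-\beta)}\le\Lambda^* .
$$

Combining this with (4), (9) and (10),

$$
(1-\varepsilon)\kappa mN\le mw\,\frac{\xi\,(\Lambda^*+o(1))}{\bar T(T-\frac12)} .
$$

Since $W=1$, this is the claimed lower bound.

**Upper bound.** Use the score with $M_+=1$, $M_-=0$ and

$$
C_+=H,\qquad C_-=\frac{L-TH}{\bar T},\qquad\gamma=\frac{2\xi L}{\bar T(L-\bar T)},
$$

with $R_\pm$ determined by (1). All four mismatch scores tend to $\frac12$, so they lie in $[0,1]$ for small $\xi$.

Substitution in (6) gives $V(0)=V(L)=H$ and $V(\bar T)=L$. The function $V$ is convex, and its only kink is at $\bar T$. So $V\ge L$ on $[0,1]$ and $V\le H$ on $[0,L]$. When $p_A>H$, we have $p'_{B|A}\le p_B<L$, and the advantage of A is at least $q_A(p_A-H)+q_B(L-p_B)>0$. Since also $\gamma>0$, the score is incentive compatible in the original model.

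Fix $\eta>0$, and put

$$
\varphi(s)=\varphi^*(s)+\eta(1+s/G),\qquad Q_\eta(x)=\mathbb E\varphi(\mathrm{Bin}(G,x)).
$$

The function $\varphi$ is strictly increasing, and $\max\varphi\le K+2\eta<KQ_\eta(\beta)$. Multiply its ticket mechanism by

$$
P_\eta=\frac{(1+\eta)\kappa N}{w\gamma\,Q_\eta'(\beta)} .
$$

By Lemma 3, the result is incentive compatible.

With probability tending to one, the fraction of mismatches is within $N^{-1/3}$ of $m$. On this event the average expected score is $\beta+o(1)$, uniformly over histories of rechecks. Since $G$ is fixed, sampling $G-1$ questions with or without replacement differs by $o(1)$ in total variation. Therefore, uniformly on this event,

$$
D_i\to\mathbb E\psi(\mathrm{Bin}(G-1,\beta))=Q_\eta'(\beta)/G .
$$

By (7), each further recheck gains $(1+\eta+o(1))\kappa$. Every optimal policy thus makes $(1-o(1))mN$ rechecks in expectation.

The expected payment is $W=P_\eta(Q_\eta(\beta)+o(1))$, so the cap eventually holds. Moreover,

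$$
\frac{\xi W}{\kappa N}\to(1+\eta)\,\frac{\bar T(T-\frac12)}w\cdot\frac{Q_\eta(\beta)}{Q_\eta'(\beta)} .
$$

As $\eta\to0$, we have $Q_\eta(\beta)\to1$ and $Q'_\eta(\beta)\to\Lambda^*$, so the right side tends to $c^*$. ∎
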